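\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Dim}{Dim}

\begin{document}

\begin{frontmatter}
\title{The IMP game: Compressibility, predictability and a universal pursuer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Brand and Dowe's Iterated Matching Pennies (IMP) game, a Turing machine
guesses bits and is told only which guesses were right. A computation that does
not halt counts as the guess $0$. We determine which fixed (nonadaptive)
sequences a probabilistic machine of this kind, a \emph{pursuer}, can predict
better than chance. The guarantees hold with probability $1$.
(1) A single pursuer leads by a constant fraction of the rounds, infinitely
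often, on every sequence of effective Hausdorff dimension below $1$, and is
asymptotically never worse than chance. On a sequence of dimension $1$, every
pursuer wins exactly half of the rounds in the limit.
(2) This pursuer is universal in its own class up to a polynomial loss: where
another pursuer has advantage $e$, it has advantage $\Omega(e^9)-o(1)$.
Universality without loss is impossible.
(3) For machines that are shown the past bits instead of their wins and losses,
the threshold is $1/2$: one machine beats chance on every sequence of smaller
dimension, and on some sequence of dimension $1/2$ none does.
\end{abstract}

\begin{keyword}
Turing machine \sep matching pennies \sep Kolmogorov complexity \sep
effective dimension \sep universal prediction \sep red herring sequence
\end{keyword}
\end{frontmatter}

\section{Introduction}

We study three questions about prediction by Turing machines: whether everything
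that can be compressed can be predicted, whether there is a universal predictor,
and how the answers depend on what the predictor is told.

Take compression first. Solomonoff's method \cite{Sol78} turns short
descriptions into good predictions, but it is incomputable. Solomonoff held that
this cannot be helped, because any computable method fails badly on some
regularities \cite{Sol11}. Brand and Dowe \cite{BD} found a setting, the
Iterated Matching Pennies (IMP) game, in which the usual proof of this breaks
down. Their machine, the \emph{pursuer}, guesses $1$ by accepting and $0$ by
rejecting or running forever. It then learns whether it was right. They showed
that a probabilistic pursuer can learn every co-R.E.\ sequence, and asked how far
the power of such machines extends.

We determine exactly where a pursuer can do better than chance. For a fixed
binary sequence $X$, the \textbf{edge} $e_n(V,X)$ of a machine $V$ is the number
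of its wins minus the number of its losses in the first $n$ rounds, divided
by $n$. The \textbf{redundancy} of $X$ is
\[
r_n(X)=\max\{0,\,1-K(X_{\le n})/n\},
\]
where $K$ is prefix Kolmogorov complexity. Our main result is the following.

\begin{thm}\label{T:main}
There are a probabilistic pursuer $U$ and a constant $\kappa>0$ such that for
every sequence $X$, with probability $1$,
\[
e_n(U,X)\ge \varphi(r_n(X))-o(1),\qquad\text{where }
\varphi(r)=\frac{\kappa\,r^4}{\log^3(2/r)},\quad \varphi(0)=0 .
\]
\end{thm}

No assumption is made on $X$. It need not be arithmetical or be drawn from a
computable source, and its short descriptions may take arbitrarily long to
decode. The converse also holds.

\begin{thm}\label{T:converse}
For every probabilistic pursuer $V$ and every sequence $X$, with probability $1$,
\[
|e_n(V,X)|\le\sqrt{2\ln 2\cdot r_n(X)}+o(1).
\]
\end{thm}

Thus a payoff above $1/2$ can be obtained against $X$ if and only if $X$ has
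effective Hausdorff dimension less than $1$, and one machine obtains it whenever
it can be obtained.

Next, take universality. Putnam's diagonal argument \cite{Put} shows that no
halting predictor succeeds wherever some halting predictor does. The two theorems
show that probabilistic pursuers escape this argument: $U$ belongs to the class,
and it has a non-vanishing edge wherever any member of the class has one. Its
edge may be smaller, by at most a fixed power, and we prove that some loss is
necessary.

Finally, take feedback. Being told only ``right'' or ``wrong'' looks like a
handicap, since a machine that does not know whether it halted cannot even
recover the past bits of $X$. Call a machine an \emph{observer} if it is shown
those bits instead, the other rules being unchanged. For observers,
Theorem~\ref{T:main} is false, and we locate the point at which it fails.

\begin{thm}\label{T:observer}
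\begin{enumerate}
\item[(a)] There is a probabilistic observer $V$ such that for every $X$, with
probability $1$,
$e_n(V,X)\ge\frac1{72}\max\{0,r_n(X)-\frac12\}^2-o(1)$.
\item[(b)] There is a sequence $X$ with $r_n(X)\to1/2$ on which every
probabilistic observer $V$ has $\limsup_n e_n(V,X)\le0$ with probability $1$.
\end{enumerate}
\end{thm}

So there is a sequence that no observer predicts better than chance, but on which
$U$ eventually keeps a constant edge.

Section~\ref{S:setup} gives the set-up and its history, and
Section~\ref{S:converse} proves Theorem~\ref{T:converse}.
Section~\ref{S:list} solves a finite case that contains the main idea, and
Section~\ref{S:main} derives Theorem~\ref{T:main} from it. Universality and
observers are treated in Sections~\ref{S:universal} and~\ref{S:observer}.

\section{Matching pennies against a fixed sequence}\label{S:setup}

A \emph{machine} is a Turing machine with fair coins, restarted with fresh coins
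in every round. Its output is $1$ if it accepts its input, and $0$ if it rejects
or never halts. Let $\pi_V(u)$ be the probability that $V$ accepts $u$. The
functions $\pi_V$ are exactly the lower semicomputable functions
$\{0,1\}^*\to[0,1]$: to realise such a function, generate a uniform real bit by
bit and accept once it is seen to lie below the value.

\begin{defi}
Fix $X=X_1X_2\cdots$. Let $O_n$ be the machine's output in round $n$, let
$\delta_n=O_n\oplus X_n$ be the \textbf{outcome}, and let
$\Delta_n=\delta_1\cdots\delta_n$. The machine is a \textbf{pursuer} if its
input in round $n$ is $\Delta_{n-1}$, and an \textbf{observer} if its input is
$X_{<n}$. Its \textbf{lead} over a set of rounds is the sum of $1-2\delta_n$
over that set, so its lead over the first $n$ rounds is $ne_n$.
\end{defi}

A deterministic pursuer is a $\Sigma^0_1$ strategy for Player~``$=$'' in
\cite{BD}, and $X$ is a nonadaptive strategy for Player~``$\ne$''. Probabilistic
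pursuers are the machines of \cite[Corollary~4.1]{BD}. In our notation the IMP
payoff is
\begin{equation}\label{E:payoff}
S_==\tfrac12+\tfrac14\bigl(\liminf_n e_n+\limsup_n e_n\bigr).
\end{equation}
We borrow from the same corollary a way of remembering random choices. In a
\textbf{coin round} the pursuer outputs a fair bit. The outcome is then a fair
bit independent of the past, and it is part of every later input.

Logarithms are binary, $H$ is the binary entropy function, $\|x\|$ is the number
of ones in $x$, and $z^+=\max\{z,0\}$. Terms written $o(\cdot)$ may depend on
$X$ and on the coins. The effective Hausdorff and packing dimensions of $X$ are
\cite{May,AHLM}
\[
\dim X=\liminf_n K(X_{\le n})/n,\qquad \Dim X=\limsup_n K(X_{\le n})/n .
\]
We use three standard facts \cite{DH}.
\begin{itemize}
\item \emph{Kraft's inequality.} For each condition $y$, the sum of $2^{-|p|}$
over the halting programs $p$ is at most $1$.
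\item \emph{The coding theorem.} If $\nu(x\mid y)\ge0$ is lower semicomputable
and $\sum_x\nu(x\mid y)\le1$ for all $y$, then
$\nu(x\mid y)=O(2^{-K(x\mid y)})$.
\item \emph{Symmetry of information.} For strings of length at most $n$,
$K(x,y)=K(x)+K(y\mid x)+O(\log n)$.
\end{itemize}

The contest between a predictor and a sequence designed to defeat it goes back
to Putnam \cite{Put} and Scriven \cite{Scr}. Such ``red herring'' sequences show
that Theorem~\ref{T:main} needs both coins and non-termination. A deterministic
pursuer loses every round against some co-R.E.\ sequence
\cite[Lemma~4.1]{BD}, and such a sequence has $K(X_{\le n})=O(\log n)$. For a
probabilistic pursuer that always halts, the probability that $O_n=1$ is
computable from $X_{<n}$, so some computable sequence keeps its expected lead
below $1$. Sterkenburg \cite{Ste} shows that semicomputable mixtures do not evade
Putnam's argument, because their conditional probabilities are no longer
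semicomputable. Leshem \cite{Les} gives a computable predictor that is universal
for the primitive recursive ones, and shows that it cannot itself be primitive
recursive.

Fortnow and Lutz \cite{FL} related predictability tightly to dimension when both
are defined by polynomial-time computations; see also \cite{AHLM}. Their
predictors evaluate a betting strategy, which cannot be done for the
semicomputable strategies that correspond to $K$. For those, Merkle et al.\
\cite{MMNRS} proved that every sequence of dimension below $1$ has a biased
subsequence selected by some rule that may read the bits out of order. Buss and
Minnes \cite{BM} characterised Martin-L\"of randomness by the expected capital of
probabilistic gamblers. Our machine must guess every bit in order, at unit
stakes, and succeed almost surely. The work closest to Theorem~\ref{T:observer}
is that of Barmpalias, Fang and Lewis-Pye \cite{BFL}, discussed in
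Section~\ref{S:observer}.

\section{Predictability implies compressibility}\label{S:converse}

For a deterministic halting predictor, Theorem~\ref{T:converse} is the familiar
remark that the errors determine the sequence
\cite[Proposition~II.8]{Les}. For general pursuers we need the following lemma.

\begin{lemma}\label{L:record}
For every pursuer and every $X$, with probability $1$,
$K(\Delta_n)\ge K(X_{\le n})-O(\log n)$.
\end{lemma}

\begin{proof}
Fix $w\in\{0,1\}^n$ and let $\pi_t=\pi_V(w_{<t})$. Against a target
$x\in\{0,1\}^n$, the probability that $\Delta_n=w$ is a product of $n$ factors.
The $t$'th factor is $\pi_t$ if $x_t\ne w_t$, and $1-\pi_t$ otherwise.

Approximate all the $\pi_t$ from below by nonnegative rationals, and let $a_t$ be
the integer part of $n$ times the current approximation to $\pi_t$. The vector
$a$ takes at most $n^2+1$ values, which can be enumerated given $w$. For each of
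them define $\nu_a(x)$ as the same product with the factors $(a_t+1)/n$ and
$1-a_t/n$. Then $\sum_x\nu_a(x)=(1+1/n)^n<3$. For the final value of $a$,
$\nu_a(x)$ is an upper bound on the probability in question. Apply the coding
theorem to $\sum_a\nu_a/(3n^2+3)$, and then symmetry of information:
\[
\Pr[\Delta_n=w]\le O(n^2)\,2^{-K(x\mid w)}
\le n^{O(1)}\,2^{K(w)-K(x)}\,2^{-K(w\mid x)} .
\]
Sum over all $w$ with $K(w)\le K(x)-C\log n$. For a large constant $C$, Kraft's
inequality bounds the sum by $n^{-2}$. The Borel--Cantelli lemma completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:converse}]
Describing $\Delta_n$ by its rank among the strings of the same weight gives
\[
K(\Delta_n)\le nH\Bigl(\frac{1-e_n}2\Bigr)+O(\log n)
\le n\Bigl(1-\frac{e_n^2}{2\ln2}\Bigr)+O(\log n).
\]
By Lemma~\ref{L:record}, $e_n^2\le2\ln2\cdot r_n(X)+o(1)$.
\end{proof}

\section{Pursuit within an R.E.\ list}\label{S:list}

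Suppose that the next $b$ bits of the target form a string $x$ that may belong to
a sparse R.E.\ list $L\subseteq\{0,1\}^b$. The pursuer can enumerate $L$, but
never knows whether the enumeration is complete.

A natural test comes from Yao's hybrid argument \cite{Yao}: at a random position
$j$, extend $x_{<j}1$ by random bits and accept if the result appears in $L$.
Summed over $j$, this rewards membership of $x$ in $L$. However, it also bets on
$1$ wherever $L$ is dense, and the loss from these bets can outweigh the reward.
An R.E.\ test cannot cancel them directly, because finding an element of $L$ can
only turn a $0$ into a $1$.

IMP feedback supplies the missing sign. The outcome $\delta_j$ is the xor of the
test's answer with $x_j$. The pursuer cannot separate the two, but it can repeat
$\delta_j$, or its negation, in later rounds. Algorithm~\ref{A:list} does this on
a random interval $[j,k]$, and the unwanted bets cancel.

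Let $b\ge2$ be a power of two. A \textbf{block} consists of $d=b+2\log b+2$
rounds. The first $2\log b+2$ are coin rounds, whose outcomes encode independent
uniform $j,k\in\{1,\ldots,b\}$ and $c,f\in\{0,1\}$. Number the remaining rounds
$t=1,\ldots,b$, and write $x_t$, $O_t$ and $\delta_t$ for their target bits,
outputs and outcomes.

\begin{algorithm}
\caption{Round $t$ of a block, for the list $L$}\label{A:list}
\begin{algorithmic}[1]
\If{$t<j$ or $t>k$}
  \State Output $c$.
\ElsIf{$t>j$}
  \State Output $\delta_j\oplus c\oplus1$.
\ElsIf{$f=1$} \Comment From here on, $t=j\le k$.
  \State Output $1$.
\Else
  \State Recover $x_{<j}$ from $x_i=\delta_i\oplus c$.
  \State $a\gets1$ if $k=j$, and $a\gets c$ otherwise.
  \State Draw $z\in\{0,1\}^{b-j}$ uniformly.
  \State Enumerate $L$, and accept if $x_{<j}az$ appears.
  \Comment May not halt.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L:list}
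Let $\mu=|L|/2^b$. For every $x\in\{0,1\}^b$, the expected lead over the block is
at least $\mathbf 1_L(x)/b^2-\mu$.
\end{lemma}

\begin{proof}
Let $m(v)$ be the fraction of the length-$b$ extensions of $v$ that lie in $L$,
so that $m(v0)+m(v1)=2m(v)$. Put $m_t=m(x_{\le t})$ and $\xi_t=2x_t-1$. Then
$m_0=\mu$ and $m_b=\mathbf 1_L(x)$. Round $t$ contributes $\xi_t(2O_t-1)$ to the
lead, and the coin rounds contribute $0$ in expectation.

Condition on $f=0$ and on $j,k$, and average over $c$ and $z$. There are four
cases.
\begin{itemize}
\item If $t<j$ or $t>k$, the expected contribution is $0$.
\item If $t=j<k$, then $\Pr[O_t=1]=m_{t-1}$. The expected contribution is
$\xi_t(2m_{t-1}-1)$.
\item If $t=j=k$, then $\Pr[O_t=1]=m(x_{<t}1)=m_{t-1}+\xi_t(m_t-m_{t-1})$. The
expected contribution is $\xi_t(2m_{t-1}-1)+2(m_t-m_{t-1})$.
\item If $j<t\le k$, then $O_t=O_j\oplus x_j\oplus c\oplus1$. When $c=x_j$, we
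have $O_t=1-O_j$ and $\Pr[O_j=1]=m_j$. When $c\ne x_j$, we have $O_t=O_j$ and
$\Pr[O_j=1]=2m_{j-1}-m_j$. Hence $\Pr[O_t=1]=\frac12-(m_j-m_{j-1})$, and the
expected contribution is $-2\xi_t(m_j-m_{j-1})$.
\end{itemize}
Fix $t$ and sum over all pairs $(j,k)$. Each $j\le t$ occurs with $b-t+1$ values
of $k\ge t$, and the terms with $j<t$ telescope. The sum is
\begin{multline*}
(b-t+1)\,\xi_t\bigl[(2m_{t-1}-1)-2(m_{t-1}-\mu)\bigr]+2(m_t-m_{t-1})\\
=(b-t+1)\,\xi_t(2\mu-1)+2(m_t-m_{t-1}).
\end{multline*}
With $Z=\sum_t(b-t+1)\xi_t$, the total over $t$ is
$(2\mu-1)Z+2(\mathbf 1_L(x)-\mu)$.

The case $f=1$ is the same calculation with $\{0,1\}^b$ in place of $L$, so its
total is $Z$. Averaging over the $2b^2$ values of $(j,k,f)$, the expected lead is
exactly
\[
\frac{\mathbf 1_L(x)-\mu+\mu Z}{b^2}.
\]
The lemma follows because $1+|Z|\le1+b(b+1)/2\le b^2$.
\end{proof}

We record one more property of the algorithm. Call the coin rounds and round $j$
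\textbf{opaque}; there are $q=2\log b+3$ opaque rounds in a block. In every other
round, the output is a total computable function of $b$ and the earlier outcomes
in the block, and this function does not depend on $L$. Therefore:
\begin{itemize}
\item[$(*)$] Given $b$ and the outputs in the opaque rounds, the $d$ target bits
and the $d$ outcomes of a block can each be computed from the other.
\end{itemize}
In particular, an outcome word $w\in\{0,1\}^d$ determines every bit of $x$ except
$x_j$. We call the two resulting candidates for $x$ \textbf{compatible} with $w$.

\section{Compressibility implies predictability}\label{S:main}

Lemma~\ref{L:list} yields a constant edge only if $b$ is a constant. We must
therefore turn the compressibility of a long string into sparse lists for blocks
of constant length. Symmetry of information does not do this, since it loses
$O(\log n)$ bits per block. Some loss is to be expected: Bauwens \cite{Bau}
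showed that splitting algorithmic probability into semicomputable predictors for
single bits can cost linearly many bits. The next lemma shows that the loss per
block need depend only on the block length.

\begin{lemma}\label{L:chain}
For every $d\ge1$ and every string $h$ there is a positive function $Q(w\mid u)$,
defined for $|w|=d$ and $|u|$ a multiple of $d$, and lower semicomputable
uniformly in $h$ and $d$, such that $\sum_wQ(w\mid u)\le1$ and, for all
$w_1,\ldots,w_N\in\{0,1\}^d$,
\[
\sum_{i=1}^N-\log Q(w_i\mid w_1\cdots w_{i-1})
\le K(w_1\cdots w_N\mid h,d)+N\log(2d+2)+1 .
\]
\end{lemma}

\begin{proof}
Arrange the strings $u$ in a tree in which the children of $u$ are the strings
$uw$. Give each node an initial \emph{load} of $2^{-d}$. Run all programs with
the condition $(h,d)$. Whenever a program $p$ halts and outputs a node, send a
packet of mass $2^{-|p|}$ from the root to that node, as follows. When the packet
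reaches a node with mass $\lambda$, add $\lambda$ to the node's load. Unless this
is its destination, the packet then moves on with mass $\lambda/((d+1)F)$, where
$F$ is the new load.

The total mass that reaches the root is at most $1$, by Kraft's inequality.
Suppose that the total mass reaching $u$ is at most $1$. The load of $u$ then
stays between $2^{-d}$ and $2$. Since $\lambda/F\le\ln F-\ln(F-\lambda)$, the
total mass leaving $u$ is at most $\ln(2^{d+1})/(d+1)<1$. By induction, both
bounds hold at every node.

Let $F(u)$ be the limiting load, and put $Q(w\mid u)=F(uw)/2$. This is lower
semicomputable. The children of $u$ start with a total load of $1$ and receive at
most $1$ more, so $\sum_wQ(w\mid u)\le1$.

Let $u_i=w_1\cdots w_i$, and follow the packet of a shortest program for $u_N$.
Its final mass is part of the load of $u_N$, so
\[
F(u_N)\ge2^{-K(u_N\mid h,d)}\prod_{i=0}^{N-1}\frac1{(d+1)F(u_i)} .
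\]
Rearrange, use $F(u_0)\le2$, and take logarithms.
\end{proof}

The pursuer does not know the past target bits, so we apply this lemma to the
outcomes. Define a routine $P(b,h,\ell)$ that lasts $\ell$ rounds. It plays
$N=\lfloor\ell/d\rfloor$ blocks and outputs $0$ in any remaining rounds. If $u$
is the word of outcomes of its earlier blocks, it plays the next block by
Algorithm~\ref{A:list} with the list
\[
L_u=\{x: x\text{ is compatible with some $w$ for which }
Q(w\mid u)>2b^32^{-b}\}.
\]
These lists are uniformly R.E., and each has density at most $b^{-3}$. The string
$h$ is side information, used only in $Q$.

\begin{lemma}\label{L:scale}
Against any target $y\in\{0,1\}^\ell$, the expected lead of $P(b,h,\ell)$ is at
least
\[
b^{-3}\Bigl(\ell-K(y\mid h)-O\Bigl(\frac{\ell\log b}{b}\Bigr)\Bigr)-O(b),
\]
where the implied constants are absolute.
\end{lemma}

\begin{proof}
Consider any run. Let $w_1,\ldots,w_N$ be the outcomes of its blocks, and let $S$
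be the number of blocks whose string $x$ lies in the list used. For each of the
other $N-S$ blocks, $-\log Q(w_i\mid w_1\cdots w_{i-1})\ge b-1-3\log b$. The
remaining terms of the sum in Lemma~\ref{L:chain} are nonnegative. By $(*)$,
\[
K(w_1\cdots w_N\mid h,d)\le K(y\mid h)+Nq+O(1).
\]
Lemma~\ref{L:chain} therefore gives $(N-S)b\le K(y\mid h)+O(N\log b)+O(1)$.
Since $N\le\ell/b$, $d\le3b$ and $Nb\ge\ell-d-Nq$, every run satisfies
\[
Sb\ge\ell-K(y\mid h)-O(\ell\log b/b)-O(b).
\]
Now apply Lemma~\ref{L:list} to each block, conditioning on the earlier outcomes.
The expected lead is at least $\mathbb E[S]/b^2-N/b^3-d$, which proves the claim.
\end{proof}

Two problems remain. The right value of $b$ is unknown and may change with $n$.
Also, runs with a small $b$ have many opaque rounds, and so conceal information
that later runs may need. We solve the first problem with a bandit algorithm, and
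the second by charging each run for its opaque rounds.

We use the algorithm Exp3.P of Auer et al.\ \cite{ACFS}, in the form given in
\cite[Section~3.2]{BC}. In each of $T$ steps it draws one of $A\ge2$ arms and sees
only that arm's reward. Rewards lie in $[0,1]$ and may depend arbitrarily on the
past, provided that those of a step are fixed before its arm is drawn. Given
$\eta\in(0,1)$, with probability at least $1-\eta$ its total reward is within
\begin{equation}\label{E:exp3}
O\Bigl(\sqrt{TA\ln(A/\eta)}\Bigr)
\end{equation}
of that of the best arm, or higher. Its probabilities are computable from the
parameters and the arms and rewards seen so far.

\begin{proof}[Proof of Theorem~\ref{T:main}]
The pursuer $U$ is given by Algorithm~\ref{A:universal}.

\begin{algorithm}
\caption{The schedule of the pursuer $U$}\label{A:universal}
\begin{algorithmic}[1]
\For{epochs $g=2,3,\ldots$}
  \State $\ell\gets2^g$.
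  \State Start Exp3.P with arms $2,4,\ldots,2^g$, with $T=2^g$ and
  $\eta=4^{-g}$.
  \For{each of $2^g$ stages}
    \State $h\gets$ all outcomes before this stage.
    \State Use $3g$ coin rounds to draw an arm $B$.
    \State Run $P(B,h,\ell)$, and let $\omega$ be its number of opaque rounds.
    \State $R\gets(\text{lead of this run})-2\omega/B^3$.
    \State Report the reward $(R+2\ell)/(3\ell)\in[0,1]$.
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The arm is drawn from a computable rounding of the prescribed distribution to
multiples of $2^{-3g}$, at total variation distance $O(g2^{-3g})$. All earlier
arms and rewards can be computed from the outcomes alone. Hence $U$, restarted in
any round, finds its place in the schedule by a halting computation, and never
has to repeat an earlier search through a list.

Number all stages consecutively, and attach the index $i$ to the variables of
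stage $i$. Let $y_i$ be the target during its run of $P$. Suppose that round $n$
ends stage $s$. Then $s=O(\sqrt n)$, each stage so far has length $O(\sqrt n)$,
and $O(\sqrt n\log n)$ rounds have been spent on drawing arms. It is enough to
consider such $n$, because $e_n$ and $r_n$ change by $o(1)$ within a stage. All
sums below are over $i\le s$.

\emph{Step 1: comparison with a fixed arm.} Imagine that before each stage the
routine $P(b,h_i,\ell_i)$ is run against $y_i$ for every $b$, with independent
coins, and let $R_i(b)$ be the resulting value of $R$. The arm $B_i$ then selects
the run that takes place. This does not change the distribution of the play.

The bound \eqref{E:exp3} applies to each initial part of an epoch, as one sees by
setting the later rewards to $0$. Take a union bound over the $2^g$ initial parts,
and couple the rounded draws with exact ones. Except with probability
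$O(2^{-g})$, the shortfall in $\sum R$ relative to any available arm is
$O(g2^{3g/2})$ throughout epoch $g$. These probabilities are summable, and epoch
$g$ has at least $4^g$ rounds. So almost surely, for every fixed $b$,
\[
\sum R_i(B_i)\ge\sum R_i(b)-o(n).
\]
The sum on the right has $O(\sqrt n)$ terms of size $O(\sqrt n)$. By the
Azuma--Hoeffding inequality and Borel--Cantelli, it is almost surely within
$o(n)$ of the sum of their conditional expectations given the past.
Lemma~\ref{L:scale} bounds these expectations, and its error term absorbs the
charge for opaque rounds. Thus
\begin{equation}\label{E:reward}
\sum R_i(B_i)\ge
b^{-3}\Bigl(n-\sum K(y_i\mid h_i)-O\Bigl(\frac{n\log b}b\Bigr)\Bigr)-o(n).
\end{equation}

\emph{Step 2: the concealed information.} Let $v_i$ be the outcomes of stage $i$,
so that $h_{i+1}=h_iv_i$ and $h_{s+1}=\Delta_n$. We have
\begin{align*}
K(y_i\mid h_i)&\le K(v_i\mid h_i)+\omega_i+O(1),\\
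K(v_i\mid h_i)&\le K(h_{i+1})-K(h_i)+O(\log n),\\
K(\Delta_n)&\le K(X_{\le n})+\textstyle\sum\omega_i+O(\sqrt n\log n).
\end{align*}
The second line is symmetry of information. The first and third follow from
$(*)$; for the third, we also supply the outputs in the rounds used to draw arms.
Adding up,
\begin{equation}\label{E:hidden}
\sum K(y_i\mid h_i)\le K(X_{\le n})+2\sum\omega_i+o(n).
\end{equation}

\emph{Step 3: the charges pay for it.} The lead of $U$ is
$\sum R_i(B_i)+2\sum\omega_i/B_i^3+o(n)$. By \eqref{E:reward} and
\eqref{E:hidden},
\[
ne_n\ge b^{-3}\Bigl(n-K(X_{\le n})-O\Bigl(\frac{n\log b}b\Bigr)\Bigr)
+2\sum\omega_i\bigl(B_i^{-3}-b^{-3}\bigr)-o(n).
\]
In the last sum, the terms with $B_i\le b$ are nonnegative. If $B_i>b$, then
$\omega_i\le\ell_i(2\log B_i+3)/B_i\le\ell_i(2\log b+3)/b$, so these terms are
absorbed in the error term. Since $K(X_{\le n})\le n+O(\log n)$, there is an
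absolute constant $C$ such that almost surely, for every power of two $b\ge2$,
\begin{equation}\label{E:allb}
e_n\ge b^{-3}\bigl(r_n-C\log b/b\bigr)-o(1).
\end{equation}

\emph{Step 4: the choice of $b$.} For $r\in(0,1]$, let $b(r)\ge2$ be the least
power of two with $C\log b/b\le r/2$. Then $b(r)=O(r^{-1}\log(2/r))$, so
$b(r)^{-3}r/2\ge\varphi(r)$ for a suitable $\kappa\le1$. Fix $\epsilon\in(0,1)$.
When $r_n\ge\epsilon$, use \eqref{E:allb} with $b=b(r_n)$. Only finitely many
values of $b$ arise, so $e_n\ge\varphi(r_n)-o(1)$ for these $n$. When
$r_n<\epsilon$, use $b=b(\epsilon)$ to get
$e_n\ge-\epsilon-o(1)\ge\varphi(r_n)-2\epsilon-o(1)$. As $\epsilon$ is arbitrary,
the theorem follows.
\end{proof}

Theorems~\ref{T:main} and~\ref{T:converse}, with \eqref{E:payoff}, give the
following at once.

\begin{cor}\label{C:dim}
Let $X$ be any sequence. Each statement below holds with probability $1$.
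\begin{enumerate}
\item If $\dim X<1$, then $U$ has payoff $S_=>1/2$. If $\dim X=1$, then every
pursuer has $e_n\to0$ and payoff exactly $1/2$.
\item If $\Dim X<1$, then $\liminf_ne_n(U,X)>0$. If $\Dim X=1$, then every
pursuer has $\liminf_ne_n\le0$.
\end{enumerate}
\end{cor}

This boundary cuts across the arithmetical hierarchy. There are continuum many
sequences of dimension below $1$. On the other hand, Chaitin's $\Omega$ is in
$\Delta^0_2$ and satisfies $K(\Omega_{\le n})\ge n-O(1)$ \cite{DH}, so no pursuer
has an edge against it.

\section{Universality}\label{S:universal}

\begin{cor}\label{C:universal}
There is a constant $\kappa'>0$ such that for every pursuer $V$ and every $X$,
with probability $1$,
\[
e_n(U,X)\ge\kappa'\,|e_n(V,X)|^9-o(1).
\]
\end{cor}

\begin{proof}
By Theorem~\ref{T:converse}, $r_n(X)\ge e_n(V,X)^2/(2\ln2)-o(1)$. The function
$\varphi$ is increasing and uniformly continuous on $[0,1]$, and
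$\varphi(e^2/(2\ln2))\ge\kappa'e^9$ for $e\in[0,1]$ and a suitable $\kappa'$. Now
apply Theorem~\ref{T:main}.
\end{proof}

One might hope to match the edge of every other pursuer up to $o(1)$. This is
impossible.

\begin{thm}\label{T:loss}
There are a sequence $X$ and deterministic pursuers $V_0,V_1$ such that for every
pursuer $V$, with probability $1$,
\[
\limsup_n\bigl(\max\{e_n(V_0,X),e_n(V_1,X)\}-e_n(V,X)\bigr)>0 .
\]
\end{thm}

\begin{proof}
Let $X$ have one segment for each $m=2^{2^i}$, $i\ge1$, consisting of $7m$ zeros
followed by the first $3m$ bits of $\Omega$. The earlier segments have total
length $o(m)$. The pursuer $V_0$ always outputs $0$.

The pursuer $V_1$ uses the zeros to ask R.E.\ questions, as in the proof of
\cite[Theorem~4]{BD}. In these rounds the outcome equals the answer. It finds $m$
octal digits of $\Omega$, using seven rounds for each. If the first $k-1$ digits
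have value $z$, it asks whether $\Omega>z+a8^{-k}$ for $a=7,6,\ldots,1$. After the
first positive answer it outputs $0$ for the rest of the seven rounds. It thus
loses at most $m$ rounds on the zeros, and then plays the $3m$ bits of $\Omega$
without error.

Suppose that $V$ loses $\alpha m$ and $\beta m$ rounds in the two parts of the
segment. At the end of the segment $K(X_{\le n})\ge3m-O(\log m)$, so
Lemma~\ref{L:record} gives, almost surely,
\[
7H(\alpha/7)+3H(\beta/3)\ge3-o(1).
\]
Keeping up with $V_0$ at the end of the zeros requires $\alpha=o(1)$. Keeping up
with $V_1$ at the end of the segment requires $\beta\le1+o(1)$. Since
$H(1/3)<1$, these two conditions contradict the displayed inequality.
\end{proof}

\section{Observers}\label{S:observer}

For an observer, call $\sigma=2\pi_V-1$ its \textbf{stake}. The possible stakes
are the lower semicomputable functions with values in $[-1,1]$. The expected lead
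on a string $x$ is
\[
G_\sigma(x)=\sum_t(2x_t-1)\,\sigma(x_{<t}).
\]
For a fixed target the rounds are independent, so the actual lead is almost
surely $G_\sigma(X_{\le n})+o(n)$. It therefore suffices to study $G_\sigma$.

Barmpalias, Fang and Lewis-Pye \cite{BFL} proved that $1/2$ is the critical
dimension for effective mixtures of gamblers who each bet on one fixed outcome.
Those gamblers have unbounded stakes and may not go into debt. An observer has
bounded stakes of either sign and may fall behind, so each half of
Theorem~\ref{T:observer} needs its own proof. For the first half we take from
\cite{BFL} the idea of doubling on one outcome and treating unbalanced strings
separately.

\begin{proof}[Proof of Theorem~\ref{T:observer}(a)]
We use packets again, this time on the binary tree with initial loads $0$. Let
$\gamma(F)=F/(1+F)$. Each halting program $p$ sends a packet of mass $2^{-|p|}$
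from the root to its output. A packet that raises a node's load from $F$ to
$F+\lambda$ moves on with mass $\gamma(F+\lambda)-\gamma(F)$, and this mass is
doubled if the next bit is $1$. The limiting loads are lower semicomputable and
satisfy
\begin{equation}\label{E:flow}
F(u0)+F(u1)/2\le\gamma(F(u)).
\end{equation}
By Kraft's inequality and induction, all loads are at most $1$.

Let $\sigma'(u)=F(u1)/2$. Fix $x\in\{0,1\}^n$ and put $F_t=F(x_{\le t})$. For
either value of $x_t$, \eqref{E:flow} gives
$(2x_t-1)\sigma'(x_{<t})\ge F_t-\gamma(F_{t-1})$. Since
$F-\gamma(F)\ge F^2/2$ on $[0,1]$,
\[
G_{\sigma'}(x)\ge-1+\frac12\sum_{t=0}^{n-1}F_t^2 .
\]
The packet of a shortest program for $x$ shows that
$1\ge F_n\ge2^{\|x\|-K(x)}\prod_{t<n}(1+F_t)^{-2}$. With $M=(\|x\|-K(x))^+$, this
gives $\sum_{t<n}F_t\ge M/3$. By Cauchy--Schwarz,
$G_{\sigma'}(x)\ge M^2/(18n)-1$.

Next let $\sigma''(u)=(2\|u\|-|u|)/(|u|+1)$ and $D_t=2\|x_{\le t}\|-t$. Summation
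by parts gives
\[
G_{\sigma''}(x)=\sum_{t=1}^n\frac{D_t^2-D_{t-1}^2-1}{2t}
\ge\frac{D_n^2}{2n}-O(\log n).
\]
Since $n/2-K(x)\le M-D_n/2$, we have $((n/2-K(x))^+)^2\le2M^2+D_n^2/2$. The stake
$(\sigma'+\sigma'')/2$ therefore has expected lead at least
$((n/2-K(x))^+)^2/(72n)-O(\log n)$.
\end{proof}

For the second half we first defeat one stake on one segment.

\begin{lemma}\label{L:half}
Let $b\ge2$, and let $p$ be a program that approximates a stake $\sigma$ from
below. There is a string $y\in\{0,1\}^b$ with $G_\sigma(y)\le2$ and
$K(y\mid p,b)\le b/2+O(\sqrt{b\log b})$.
\end{lemma}

\begin{proof}
Let $k=\lceil b/2+\sqrt{b\lceil\log b\rceil}\,\rceil$ and
$A=\{y\in\{0,1\}^b:\|y\|>k\}$. By Hoeffding's inequality, $A$ has density
$\mu\le b^{-2}$. Let $a(v)$ be the fraction of the length-$b$ extensions of $v$
that lie in $A$, and put $\tau(v)=\sigma(v)+b\,(a(v1)-a(v0))$. This function is
lower semicomputable, $|\tau|\le b+1$, and by telescoping
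\[
G_\tau(y)=G_\sigma(y)+2b\,(\mathbf 1_A(y)-\mu).
\]
In particular, $G_\tau\ge b-2/b>0$ on $A$.

Define the upper semicomputable function
\[
\Phi(y)=-\sum_{t:\,y_t=0}2^{-\|y_{<t}\|}\,\tau(y_{<t}),
\]
and let $\Phi^*$ be its minimum over $\{0,1\}^b$. Then $\Phi^*\le\Phi(1^b)=0$.

Suppose that $y$ has $s$ ones. Let $y^{(i)}$ be obtained from $y$ by changing its
$i$'th one to $0$ and all later bits to $1$. We claim that
\[
G_\tau(y)=2^s\Phi(y)-\sum_{i=1}^s2^{i-1}\Phi(y^{(i)}).
\]
Only values $\tau(y_{<t})$ occur on the right. If $t$ is the position of the
$i$'th one, this value occurs only in $\Phi(y^{(i)})$, and its coefficient on the
right is $1$. If $y_t=0$ and $\|y_{<t}\|=j$, its coefficient is
$-2^{-j}\bigl(2^s-\sum_{i=j+1}^s2^{i-1}\bigr)=-1$. This proves the claim. As
$\Phi^*\le0$, it follows that
\begin{equation}\label{E:potential}
G_\tau(y)\le2^{\|y\|}\bigl(\Phi(y)-\Phi^*\bigr).
\end{equation}
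In particular, a minimiser of $\Phi$ has $G_\tau\le0$, and so lies outside $A$.

Let $\theta$ be the least multiple of $2^{-k}$ that exceeds $\Phi^*$. Since
$|\Phi^*|\le b(b+1)$, it can be described in $k+O(\log b)$ bits. Given $\theta$,
$p$ and $b$, approximate $\Phi$ from above until some $y\notin A$ is found with
$\Phi(y)<\theta$. The search ends, because a minimiser qualifies. By
\eqref{E:potential}, the string found has $G_\tau(y)\le1$, and so
$G_\sigma(y)\le1+2b\mu\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:observer}(b)]
Let $\sigma_1,\sigma_2,\ldots$ be the stakes of an effective list of all machines.
We combine them by Blackwell's quadratic potential \cite{Bla}. The sequence $X$
is built from segments $y_i$ of length $b_i=(i+1)^2$. Let $\Lambda_j(i)$ be the
expected lead of machine $j$ over segments $j,\ldots,i$, taken to be $0$ if $i<j$.

Suppose that $z=y_1\cdots y_{i-1}$ has been chosen. For $j\le i$, put
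$\alpha_j=1+\lfloor\Lambda_j(i-1)^+\rfloor=O(i^3)$. Apply Lemma~\ref{L:half}, with
$b=b_i$, to the average of the stakes $v\mapsto\sigma_j(zv)$, $j\le i$, with
weights proportional to $2^{-j}\alpha_j$. Let $y_i$ be the resulting string. If
$g_j$ is the expected lead of machine $j$ on this segment, then $|g_j|\le b_i$ and
\[
\sum_{j\le i}2^{-j}\alpha_jg_j\le2\sum_{j\le i}2^{-j}\alpha_j=O(i^3).
\]
Moreover,
\[
(\Lambda_j(i)^+)^2\le(\Lambda_j(i-1)^++g_j)^2
\le(\Lambda_j(i-1)^+)^2+2\alpha_jg_j+2|g_j|+g_j^2 .
\]
Hence $\sum_j2^{-j}(\Lambda_j(i)^+)^2$ grows by at most $O(i^4)$ in segment $i$,
and is $O(i^5)$. For each fixed $j$, this gives $\Lambda_j(i)^+=O(i^{5/2})$. The
first $i$ segments have total length $\Theta(i^3)$ and each has length $O(i^2)$,
so every observer has $\limsup_ne_n\le0$ almost surely.

The integers $\alpha_1,\ldots,\alpha_i$ can be described in $O(i\log(i+1))$ bits,
so $K(y_i\mid z)\le b_i/2+O(i\log(i+1))$. Summing over the segments gives
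$K(X_{\le n})\le n/2+o(n)$, that is, $\liminf_nr_n(X)\ge1/2$. Part (a) excludes
$\limsup_nr_n(X)>1/2$.
\end{proof}

The equivalence of Corollary~\ref{C:dim} fails for observers in the other
direction too. The observer that accepts $u$ when $\Omega>0.u1$ predicts every bit
of $\Omega$, although $\dim\Omega=1$.

\section{Conclusions and further research}

For probabilistic machines that may fail to halt, playing against fixed
sequences, we have answered three questions.
\begin{description}
\item[Compression.] With IMP feedback, a sequence can be predicted better than
chance exactly when it can be compressed by a constant fraction, and the edge and
the redundancy are polynomially related.
\item[Universality.] One pursuer matches every other up to a polynomial loss in
the edge, and none does so without loss.
\item[Feedback.] Showing the machine the past bits instead of its wins and losses
lowers the dimension below which success is guaranteed from $1$ to $1/2$.
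\end{description}

We do not claim that the exponents in Theorem~\ref{T:main} and
Corollary~\ref{C:universal} are optimal. No pursuer can guarantee an edge above
$r$ at redundancy $r$, as is seen by interleaving zeros, at density $r$, with fair
coin tosses. For small $r$, the best guarantee therefore lies between the orders
$r^4/\log^3(1/r)$ and $r$, and its true order is open.

Our pursuer also uses fresh coins throughout the game. We do not know whether
every sequence of dimension below $1$ admits a deterministic pursuer, chosen to
suit that sequence, with $\limsup_ne_n>0$.

\begin{thebibliography}{99}

\bibitem{AHLM} K.B. Athreya, J.M. Hitchcock, J.H. Lutz and E.~Mayordomo.
Effective strong dimension in algorithmic information and computational
complexity. \emph{SIAM J. Comput.}, 37(3):671--705, 2007.

\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.E. Schapire.
The nonstochastic multiarmed bandit problem.
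\emph{SIAM J. Comput.}, 32(1):48--77, 2002.

\bibitem{BFL} G.~Barmpalias, N.~Fang and A.~Lewis-Pye.
Monotonous betting strategies in warped casinos.
\emph{Information and Computation}, 271, 2020. arXiv:1807.04635.

\bibitem{Bau} B.~Bauwens.
Asymmetry of the Kolmogorov complexity of online predicting odd and even bits.
In \emph{Proc. STACS}, 2014. arXiv:1307.4007.

\bibitem{Bla} D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific J. Math.}, 6(1):1--8, 1956.

\bibitem{BD} M.~Brand and D.L. Dowe.
The IMP game: Learnability, approximability and adversarial learning beyond
$\Sigma^0_1$. arXiv:1602.02743, 2016.

\bibitem{BC} S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem{BM} S.~Buss and M.~Minnes.
Probabilistic algorithmic randomness.
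\emph{J. Symbolic Logic}, 78(2):579--601, 2013.

\bibitem{DH} R.G. Downey and D.R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{FL} L.~Fortnow and J.H. Lutz.
Prediction and dimension.
\emph{J. Comput. System Sci.}, 70(4):570--589, 2005.

\bibitem{Les} A.~Leshem.
Universal individual-sequence prediction with a primitive-recursive
superpredictor. arXiv:2607.25712, 2026.

\bibitem{May} E.~Mayordomo.
A Kolmogorov complexity characterization of constructive Hausdorff dimension.
\emph{Inform. Process. Lett.}, 84(1):1--3, 2002.

\bibitem{MMNRS} W.~Merkle, J.S. Miller, A.~Nies, J.~Reimann and F.~Stephan.
Kolmogorov--Loveland randomness and stochasticity.
\emph{Ann. Pure Appl. Logic}, 138:183--210, 2006.

\bibitem{Put} H.~Putnam.
`Degree of confirmation' and inductive logic.
In P.A. Schilpp, editor, \emph{The Philosophy of Rudolf Carnap},
pages 761--783. Open Court, 1963.

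\bibitem{Scr} M.~Scriven.
An essential unpredictability in human behavior.
In B.B. Wolman and E.~Nagel, editors, \emph{Scientific Psychology: Principles
and Approaches}, pages 411--425. Basic Books, 1965.

\bibitem{Sol78} R.J. Solomonoff.
Complexity-based induction systems: Comparisons and convergence theorems.
\emph{IEEE Trans. Inform. Theory}, 24(4):422--432, 1978.

\bibitem{Sol11} R.J. Solomonoff.
Algorithmic probability -- its discovery -- its properties and application to
strong AI. In H.~Zenil, editor, \emph{Randomness Through Computation}.
World Scientific, 2011.

\bibitem{Ste} T.F. Sterkenburg.
Putnam's diagonal argument and the impossibility of a universal learning machine.
\emph{Erkenntnis}, 84:633--656, 2019.

\bibitem{Yao} A.C. Yao.
Theory and applications of trapdoor functions.
In \emph{Proc. 23rd FOCS}, pages 80--91, 1982.

\end{thebibliography}

\end{document}
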